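# Minimax Fairness Without Demographics, with a Guarantee for Every Group in Every Round

Claude

*Autonomous unpublished manuscript*

## Abstract

When users leave a service at a rate that depends on their loss, retraining can drive a minority group away. Hashimoto et al. (2018) proved that distributionally robust optimization (DRO) limits this effect without group labels. However, its worst-group risk can exceed the minimax risk by a constant forever. We remove this gap. Our learner sees one anonymous sample per round, knows neither the number $K$ of groups nor the retention function, and may split traffic between models. With $n$ expected arrivals per round, no group's risk ever exceeds the larger of its own initial risk and the minimax risk by more than $\tilde O(n^{-1/(4K-2)})$. After $O(\log^2 n)$ rounds, the learner settles on a single model that is minimax optimal up to the same error. The loss need not be convex, and the groups need not be separated. We also prove that no learner can improve the exponent within $n^{o(1)}$ rounds.

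## 1 Introduction

Suppose that a dictation service gets five percent of its transcriptions wrong. The errors might be spread evenly over its users, or they might all fall on the speakers of one dialect. These situations call for different models, and a sample without demographic labels cannot tell them apart. In the second situation the affected speakers also tend to leave, so that later samples contain fewer of them.

Hashimoto, Srivastava, Namkoong and Liang (2018) formalized this feedback loop and proposed DRO as a remedy. They showed that a chi-square robust risk bounds the risk of every sufficiently large latent group. They also showed that every group keeps a minimum share of the population, provided that the robust risk stays below a threshold in all rounds (their Propositions 2 and 4). But the robust risk guards against every group that could exist. It can therefore be much larger than the minimax risk $R^*$ over the groups that do exist, and its minimizer can serve all of those groups badly.

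We show that $R^*$ itself is attainable, under the same dynamics and with the same observations. Starting from any model $\theta_0$, our learner guarantees with high probability that

$$
\text{risk of group }k\text{ in round }t\ \le\ \max\{\text{risk of group }k\text{ under }\theta_0,\ R^*\}+\tilde O\big(n^{-1/(4K-2)}\big)
$$

for all $k$ and $t$. After $O(\log^2 n)$ rounds, the maximum can be replaced by $R^*$. The learner cannot link users across rounds and never sees who leaves. Its one additional power is to randomize between models, and this power is necessary.

We begin with the limits of DRO and of group-blind learning in general (Section 3). We then show that short experiments reveal moments of the groups' retention rates, and that these moments give a lower estimate of the worst-group risk (Section 4). The learner rolls out the minimizer of this estimate gradually. A rollout can fail only by separating two groups that previously looked alike, so there are few failures.

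### 1.1 Fairness with latent groups

Guarantees that allow arbitrary unlabeled groups concern a robust surrogate, such as the worst risk over all subpopulations of a given size (Duchi & Namkoong, 2021; Martinez et al., 2021). Hu et al. (2018) and Martinez et al. (2021) describe how pessimistic such objectives can be. Other methods rely on the groups being reflected in the features (Duchi et al., 2020; Lahoti et al., 2020; Garg et al., 2026). We place no such condition on the group distributions.

In sequential settings, Zhang et al. (2019) and Chen et al. (2023) control participation when the groups are known. Work on performative prediction gives conditions for reaching stable solutions, for robust objectives (Peet-Pare et al., 2022) and for stateful populations (Brown et al., 2022; Farina & Perdomo, 2026). Stability does not bound the gap to $R^*$. To our knowledge, no earlier method attains $R^*$ for arbitrary groups from anonymous samples.

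Several of our tools come from elsewhere. Aggregate retention curves are known to carry information about heterogeneous churn (Fader & Hardie, 2007). Recovering mixtures from Hankel matrices goes back to Prony (see Gordon et al., 2020), and bounding an extremum by reweighting with squared polynomials follows Lasserre (2011). The exponent $1/(4K-2)$ is that of finite mixture estimation (Heinrich & Kahn, 2015; Wu & Yang, 2020). Our lower bound adapts their moment matching to an adaptive learner, using Chebyshev points as in Kong and Valiant (2017). Vandermeulen and Scott (2015) identify arbitrary mixtures from $2K-1$ linked observations of a component, whereas here no observations are linked. Finally, exploring near a baseline is the theme of conservative bandits (Wu et al., 2016) and phased releases (Li et al., 2023).

## 2 Problem setup

**Group risks.** There are $K$ latent groups with distributions $P_1,\dots,P_K$. Write $\ell_\theta=\ell(\theta;\cdot)$ for the loss of a model $\theta\in\Theta$, and $Pf=\int f\,dP$. Define

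$$
R_k(\theta)=P_k\ell_\theta,\qquad R_{\max}(\theta)=\max_kR_k(\theta),\qquad R^*=\inf_{\theta\in\Theta}R_{\max}(\theta).
$$

A *deployment* $\pi$ is a finitely supported distribution on $\Theta$. Each query is answered by a model drawn from $\pi$, so $R_k(\pi)=\sum_\theta\pi(\theta)R_k(\theta)$. Convex combinations of models always denote such mixtures.

**Retention.** Group $k$ receives $n\beta_k$ new users per round in expectation, where $\sum_k\beta_k=1$. We use the dynamics of Hashimoto et al. (2018).

**Definition 1.** The expected group sizes and the group shares are

$$
\lambda_k^{(0)}=n\beta_k,\qquad
\lambda_k^{(t+1)}=\lambda_k^{(t)}\,\nu\big(R_k(\pi^{(t)})\big)+n\beta_k,\qquad
\alpha_k^{(t)}=\frac{\lambda_k^{(t)}}{\sum_l\lambda_l^{(t)}}.
$$

In round $t$, the learner observes $\mathrm{Pois}(\sum_k\lambda_k^{(t)})$ fresh independent draws from $\sum_k\alpha_k^{(t)}P_k$ and then chooses $\pi^{(t)}$.

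Our guarantees are for finite samples, so we need quantitative assumptions.

1. Every group has $\beta_k\ge\alpha>0$.
2. For some $c\in(0,1]$, the retention function $\nu:[0,1]\to[0,1]$ satisfies $\nu(r)-\nu(r')\ge c(r'-r)$ whenever $r\le r'$. Also, $\nu(R_k(\theta))\le\bar\nu<1$ for all $k,\theta$, and hence for all deployments.
3. The loss takes values in $[0,1]$. For some $d\ge1$, the class $\mathcal F=\{\ell_\theta:\theta\in\Theta\}\cup\{1\}$ satisfies $\mathbb E\sup_{f\in\mathcal F}|\sum_{i=1}^N\sigma_if(z_i)|\le\sqrt{dN}$ for all $z_1,\dots,z_N$, where the $\sigma_i$ are independent uniform signs.

The learner knows $n$ and the bounds $\alpha,c,\bar\nu,d$. It does not know $K$, $\beta_k$, $P_k$ or $\nu$. We take suprema and selections to be measurable, and write

$$
B=1/(1-\bar\nu),\qquad D=\lfloor1/\alpha\rfloor\ge K.
$$

## 3 Limits of group-blind learning

### 3.1 An example where DRO stays suboptimal

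Let $\Theta=[0,1]$, $Z\in\{0,1\}$, $\ell(\theta;z)=|\theta-z|$ and $\alpha<1/4$. Suppose that $P_k(Z=1)\in[\alpha,2\alpha]$ for every group. Taking $\theta=0$ shows that $R^*\le2\alpha$.

In every round, both point masses are subpopulations of size at least $\alpha$. Consider any uncertainty set containing all such subpopulations, as the chi-square ball of Hashimoto et al. does. Its robust risk is $\max\{\theta,1-\theta\}$. Thus DRO, even with infinite data, deploys $\theta=1/2$ forever and gives every group risk $1/2$.

This caution is justified in a single round. The same pooled distribution arises when the two point masses are the groups, and then $\theta=1/2$ is optimal. Any improvement must use the way the population changes.

### 3.2 A lower bound for every learner

The information carried by these changes is also limited.

**Proposition 1.** Let $K,n\ge1$ and $t\ge0$. For every learner there is a $K$-group instance with $\nu(r)=1-r$, $\alpha=1/(2K-1)$, $\bar\nu=3/4$ and $d=4$ on which, with probability at least $1/4$,

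$$
R_{\max}(\pi^{(t)})-R^*\ \ge\ \frac{\big(n(t+1)\big)^{-1/(4K-2)}}{2560K^2}.
$$

If $t\le2K-3$, the right side can be replaced by $1/(128K^2)$, whatever the value of $n$.

The proof is in Appendix A.1. It applies even if the learner knows $K$, the $\beta_k$ and $\nu$, and is free to harm users before round $t$.

## 4 Learning the worst-group risk from retention

Fix an initial model $\theta_0$, which may depend on the sample of round 0. The DRO solution is one possible choice. Throughout this section, $C$ is a sufficiently large absolute constant and

$$
n\ge CB\alpha^{-8}(d+\log^2n).\tag{1}
$$

We use the error scales

$$
\delta=5\sqrt{\frac{B(d+3\log n)}n},\qquad
\eta=\frac{8\delta}{\alpha^2},\qquad
\xi=\frac{4\eta}{\alpha},\qquad
s_\kappa=\frac2c\,\xi^{1/(2\kappa-1)}\quad(\kappa\ge1).
$$

By (1), $\xi\le1$, so $s_1\le s_2\le\dots\le2/c$.

Let $\hat\mu_tf=n^{-1}\sum_if(Z_i^{(t)})$, where the sum runs over the sample of round $t$. Let $\mathcal E$ be the event that

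$$
\Big|\hat\mu_tf-\sum_k\frac{\lambda_k^{(t)}}nP_kf\Big|\le\delta
\qquad\text{for all }f\in\mathcal F\text{ and }t<n.
$$

Appendix A.2 shows that $\Pr(\mathcal E)\ge1-1/n$ for any learner. All experiments below finish before round $n$.

### 4.1 Moments from anonymous samples

Put $x_k=\nu(R_k(\theta_0))$ and $w_k=\beta_k/(1-x_k)$. Then $nw_k$ is the equilibrium size of group $k$ under $\theta_0$. For a deployment $\pi$, put $y_k=\nu(R_k(\pi))$. We will estimate the measures

$$
M_m=\sum_kw_ky_k^mP_k,\qquad 0\le m\le2D-2.
$$

The learner begins with a *warm-up*, deploying $\theta_0$ in the first $W=2D+\lceil B\log n\rceil$ rounds. Afterwards it can *audit* $\pi$. For each $i=1,\dots,2D-2$, it deploys $\pi$ for $i$ rounds and then $\theta_0$ for $W$ rounds.

Let $\hat\mu_{i,j}$ be the sample measure observed after these $i$ rounds of $\pi$ and $j$ further rounds of $\theta_0$. Set $\hat\mu_{0,j}=\hat\mu_W$. Define $\hat M_0=\hat\mu_W$ and, for $m\ge1$,

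$$
\hat M_m=\hat\mu_W-\hat\mu_{m-1}+\sum_{i=0}^{m-1}\big(\hat\mu_{i+1,\,m-1-i}-\hat\mu_{i,\,m-1-i}\big).\tag{2}
$$

Form the Hankel matrices $H(f)=(M_{i+j}f)_{0\le i,j<D}$ and $\hat H(f)=(\hat M_{i+j}f)_{0\le i,j<D}$.

**Proposition 2.** On $\mathcal E$, an audit that directly follows the warm-up or another audit satisfies $\|\hat H(f)-H(f)\|_{\rm op}\le\eta$ for all $f\in\mathcal F$.

See Appendix A.3. Identifying a polynomial $q$ of degree less than $D$ with its coefficient vector gives

$$
q^\top H(f)\,q=\sum_kw_k\,q(y_k)^2P_kf.\tag{3}
$$

An audit therefore lets the learner evaluate every model on nonnegative reweightings of the true groups.

### 4.2 Estimating the worst-group risk from below

After auditing $\pi$, define

$$
L_\pi(\theta)=\min\{r\in[0,1]:\hat H(\ell_\theta)-r\hat H(1)\preceq2\eta I\},
$$

with value 1 if the set is empty.

**Proposition 3.** On $\mathcal E$, we have $L_\pi\le R_{\max}$ on all of $\Theta$. Moreover, for every model $\theta$, group $k$ and $s\in(0,2/c]$, there is a group $l$ such that

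$$
|R_l(\pi)-R_k(\pi)|<s,\qquad
R_l(\theta)\le L_\pi(\theta)+\xi\Big(\frac2{cs}\Big)^{2K-2}.
$$

For $s=s_K$, the last term is at most $s_K$.

Thus $L_\pi$ can overlook a badly served group only if a better served group has nearly the same risk under $\pi$. We prove this in Appendix A.4.

To combine the distinctions made by several deployments, we audit mixtures of them. Let $A=16D^2$.

**Lemma 1.** There are $J=O(D^4)$ probability vectors $p^1,\dots,p^J\in\mathbb R^{D+1}$ with the following property. For any collection of at most $D$ vectors in $\mathbb R^{D+1}$, some $p^j$ satisfies $|\langle p^j,u\rangle|\ge\|u\|_\infty/A$ for every $u$ in the collection.

Fix such vectors. They depend only on $\alpha$. Consider a list $S$ of at most $D+1$ deployments that contains $\theta_0$, and pad it to $(\pi_0,\dots,\pi_D)$ with copies of $\theta_0$. To *survey* $S$ is to audit the $J$ mixtures $\sum_ip_i^j\pi_i$.

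Let $L$ be the pointwise maximum of $L_\pi$ over all audits so far. It increases over time, and $L\le R_{\max}$ on $\mathcal E$.

**Proposition 4.** On $\mathcal E$, the following holds once $S$ has been surveyed. For every model $\theta$ and group $k$, there is a group $l$ such that

$$
\max_{\pi\in S}|R_l(\pi)-R_k(\pi)|\le As_K,\qquad R_l(\theta)\le L(\theta)+s_K.
$$

Lemma 1 and Proposition 4 are proved in Appendix A.5.

### 4.3 The procedure

After the warm-up, the learner runs phases $\kappa=1,\dots,D$, where $\kappa$ is a guess for $K$. Each phase starts by setting $S=(\theta_0)$ and surveying $S$. It then makes up to $\kappa$ *trials* of the following form.

1. Choose a candidate $\theta$ with $L(\theta)\le\inf_\Theta L+s_1$, and record $v=L(\theta)$.
2. Start with $g=2^{-\lceil\log_2n\rceil}$.
3. Put $\pi_g=(1-g)\theta_0+g\theta$. Survey the list $(S,\pi_g)$, updating $L$.
4. Test whether
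$$
g\,(L(\theta)-v)\le\kappa As_\kappa.\tag{4}
$$
   - If the test fails, append $\pi_g$ to $S$ and end the trial.
   - If it passes and $g<1$, double $g$ and return to step 3.
   - If it passes and $g=1$, accept $\hat\theta=\theta$ and deploy it forever.

If no candidate is accepted, the learner deploys $\theta_0$ forever. We treat step 1 as a call to an optimization oracle.

### 4.4 Control of every group over time

**Theorem 1.** Suppose that Assumptions 1–3 and (1) hold, and let

$$
\varepsilon=8KAs_K\ \le\ \frac{CK}{c\alpha^2}\left(\frac{B(d+\log n)}{\alpha^6n}\right)^{1/(4K-2)}.
$$

On $\mathcal E$, and hence with probability at least $1-1/n$, the procedure satisfies the following.

**(a)** For every round $t\ge0$ there is $g_t\in[0,1]$ such that every group $k$ has

$$
R_k(\pi^{(t)})\le(1-g_t)R_k(\theta_0)+g_tR^*+\varepsilon.
$$

**(b)** Within $CB\alpha^{-8}\log^2n$ rounds and $K(K+1)/2$ trials, it accepts a model with $R_{\max}(\hat\theta)\le R^*+\varepsilon$.

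**(c)** If the initial risks $R_k(\theta_0)$ differ pairwise by at least $\Delta\in(0,1]$, then

$$
R_{\max}(\hat\theta)\le R^*+s_1+\xi\big(2/(c\Delta)\big)^{2K-2}=R^*+\tilde O(n^{-1/2}).
$$

The proof is in Appendix A.6.

Part (a) bounds the all-time objective $\sup_{k,t}R_k(\pi^{(t)})$ of Hashimoto et al. by $R_{\max}(\theta_0)+\varepsilon$. No method starting at $\theta_0$ can do better than $R_{\max}(\theta_0)$, even with group labels. Part (a) also protects each group separately, including groups that are far from the worst off.

Part (b) removes the gap in Section 3.1. Proposition 1 shows that its dependence on $n$ is optimal, up to logarithmic factors, among learners that use polylogarithmically many rounds. The procedure attains this exponent, and the faster rate in (c), without knowing $K$ or $\Delta$.

**Corollary 1 (Representation).** Extend $\nu$ by $\nu(r)=\nu(1)$ for $r>1$. On $\mathcal E$, every group satisfies

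$$
\inf_{t\ge0}\alpha_k^{(t)}\ge\frac{\beta_k(1-\bar\nu)}{1-\nu(\max\{R_k(\theta_0),R^*\}+\varepsilon)},
\qquad
\lim_{t\to\infty}\alpha_k^{(t)}\ge\frac{\beta_k(1-\bar\nu)}{1-\nu(R^*+\varepsilon)}.
$$

To maintain a share $a$, Hashimoto et al. require the robust risk to be at most $\nu^{-1}(1-(1-\bar\nu)\beta_k/a)$ in every round. Corollary 1 requires this only of $\max\{R_k(\theta_0),R^*\}+\varepsilon$, and the maximum is at most the robust risk of $\theta_0$ in round 0. For the limiting share, only $R^*+\varepsilon$ matters.

The procedure can also enforce fairness as a constraint. It then matches the optimum under bounded group loss, which is ordinarily computed with labels (Agarwal et al., 2019). Let $\bar R=\sum_k\beta_kR_k$ be the average risk of arriving users.

**Corollary 2 (Fairness as a constraint).** Let $r$ be a given level such that $R_{\max}(\theta)\le r$ for some $\theta$. Replace the choice in step 1 by a $\delta$-approximate minimizer of $\hat\mu_0\ell_\theta$ subject to $L(\theta)\le r$. On $\mathcal E$, parts (a) and (b) of Theorem 1 hold with $r$ in place of $R^*$, and

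$$
\bar R(\hat\theta)\le\inf\{\bar R(\theta):R_{\max}(\theta)\le r\}+3\delta.
$$

Both corollaries are proved in Appendix A.7.

## 5 Discussion

The feedback that amplifies disparity also reveals enough about the groups to reach the minimax risk. The proof of Theorem 1 uses retention only through $0\le y_k\le\bar\nu$ and $|y_k-y_l|\ge c|R_k(\pi)-R_l(\pi)|$. It therefore covers any retention rule with these properties, including rules under which the worst served group is not the quickest to leave.

Randomized deployment cannot be dropped. Take two models with losses $\ell_{\theta_0}=1/2$ and $\ell_{\theta_1}(z)=z$, and let $\beta=(1/4,3/4)$. In one instance, both groups are Bernoulli$(1/4)$. In another, they are point masses at 1 and 0 respectively. The observations have the same law until $\theta_1$ is first deployed. Part (b) forces that deployment in the first instance. Without mixing, it raises the minority's risk from $1/2$ to 1 in the second, violating (a).

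Our results are statistical. We have not optimized the dependence on $\alpha$ and $d$, and we make no claim about the running time of step 1. Proposition 1 shows that high accuracy is expensive for any method when $K$ is large. The procedure also relies on constant arrival rates and on observing the service from its launch, both of which are part of Definition 1. We leave open the best rate when the number of rounds is polynomial in $n$, and the case of drifting arrivals.

## A Appendix

### A.1 Proof of Proposition 1

**The instances.** Take $\Theta=[0,1]$, $z\in\{0,1\}$ and $\ell(\theta;z)=(1-\theta)/2+\theta z$. A deployment is equivalent to its mean, which we denote by $\theta^{(t)}$. The class $\mathcal F$ lies in the convex hull of the functions $1/2$, $1$ and $z$, so $d=4$ suffices.

Put $m=2K-1$ and index the groups by $k=0,\dots,K-1$. Let $\beta_0=1/m$, let $\beta_k=2/m$ for $k\ge1$, and let $u_k=\cos(2\pi k/m)$. A variable $U$ equal to $u_k$ with probability $\beta_k$ is distributed as the real part of a uniform $m$-th root of unity $\omega$. Expanding $(\omega+\omega^{-1})^j$ gives $\mathbb EU^j=0$ for odd $j<m$. Hence $U$ and $-U$ have the same moments of every order less than $m$.

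Let $\gamma=\sin^2(\pi/2m)\ge1/m^2$. The largest value of $U$ is 1, and the largest value of $-U$ is $\cos(\pi/m)=1-2\gamma$. For $h\in(0,1/16]$, define

$$
v_k^\pm=h(\pm u_k-1+\gamma),\qquad V_\pm=h(\pm U-1+\gamma).
$$

Then $|V_\pm|\le2h$, and $V_+$ and $V_-$ have the same moments of order less than $m$.

In instance $\pm$, let $P_k$ be Bernoulli$(1/2+v_k^\pm)$. Then $R_k(\theta)=1/2+\theta v_k^\pm$, so retention is at most $3/4$ and $R_{\max}(\theta)=1/2\pm\theta h\gamma$. The excess risk is $\theta h\gamma$ in instance $+$ and $(1-\theta)h\gamma$ in instance $-$.

**The observations.** Fix a history of deployments, and define polynomials by

$$
\Lambda_0=1,\qquad\Lambda_{i+1}(v)=1+(1/2-\theta^{(i)}v)\Lambda_i(v).
$$

In round $i$, the numbers of ones and zeros are sufficient statistics. They are independent Poisson variables with means $n\mathbb EF(V_\pm)$, where $F(v)$ is $\Lambda_i(v)(1/2+v)$ for the ones and $\Lambda_i(v)(1/2-v)$ for the zeros. Since $\Lambda_i(V_\pm)\ge1$, each mean is at least $3n/8$.

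On the complex disc $|v|\le1/4$, induction gives $|\Lambda_i|\le4$, so $|F|\le3$. By Cauchy's estimate, the coefficient of $v^j$ in $F$ has modulus at most $3\cdot4^j$. Therefore

$$
|\mathbb EF(V_+)-\mathbb EF(V_-)|\le6\sum_{j\ge m}(8h)^j\le12(8h)^m.
$$

We have $\mathrm{KL}(\mathrm{Pois}(a)\|\mathrm{Pois}(b))\le(a-b)^2/b$. By the chain rule, the divergence between the two laws of the history through round $t$ is at most $768\,n(t+1)(8h)^{2m}$.

Choose $h=(n(t+1))^{-1/(2m)}/320$. The divergence is then at most $768/1600<1/2$, and Pinsker's inequality gives

$$
\Pr\nolimits_+(\theta^{(t)}\ge1/2)+\Pr\nolimits_-(\theta^{(t)}<1/2)\ge1/2.
$$

In one instance, the excess risk is therefore at least $h\gamma/2\ge h/(8K^2)$ with probability at least $1/4$. This is the first claim.

If $t\le2K-3$, every $F$ has degree at most $t+1<m$. The two laws then coincide for every $h$, and taking $h=1/16$ gives the second claim. ∎

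### A.2 Probability of the event $\mathcal E$

Induction gives $n\beta_k\le\lambda_k^{(t)}\le Bn\beta_k$. Condition on the history before round $t$. Let $\lambda\in[n,Bn]$ be the expected sample size, $N$ the actual size and $P$ the pooled distribution. Put $u=3\log n$. Since $\delta\le1$, we have $u\le\lambda/25$.

Bernstein's inequality for Poisson variables gives $|N-\lambda|\le2\sqrt{\lambda u}$, and hence $N\le2\lambda$, except with probability $2e^{-u}$. Given $N$, symmetrization and the bounded differences inequality give

$$
\sup_{f\in\mathcal F}\Big|\sum_{i\le N}(f(Z_i)-Pf)\Big|\le2\sqrt{dN}+\sqrt{Nu/2},
$$

except with probability $e^{-u}$. When both bounds hold,

$$
\sup_{f\in\mathcal F}\Big|\sum_{i\le N}f(Z_i)-\lambda Pf\Big|
\le3\sqrt\lambda\,(\sqrt d+\sqrt u)\le n\delta.
$$

A union bound over $t<n$ gives $\Pr(\mathcal E^c)\le3(n+1)n^{-3}\le1/n$. ∎

All remaining arguments about the procedure are deterministic on $\mathcal E$. They therefore apply to adaptively chosen models.

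### A.3 Proof of Proposition 2

Products of vectors are taken coordinatewise. Write $a^{(t)}=\lambda^{(t)}/n$. Deploying $\theta_0$ applies the map $T_x(a)=xa+\beta$, whose fixed point is $w$. Deploying $\pi$ applies $T_y(a)=ya+\beta$. During the warm-up,

$$
a^{(m-1)}=w-wx^m.
$$

Let $e_{i,j}=T_x^jT_y^i(w)$, so that $e_{0,j}=w$. Since $T_y(w)-w=(y-x)w$,

$$
e_{i+1,j}-e_{i,j}=x^jy^i(y-x)w.
$$

The identity $y^m-x^m=\sum_{i<m}x^{m-1-i}y^i(y-x)$ now gives

$$
wy^m=w-a^{(m-1)}+\sum_{i=0}^{m-1}\big(e_{i+1,\,m-1-i}-e_{i,\,m-1-i}\big).\tag{5}
$$

Both $a_k^{(t)}$ and $w_k$ lie in $[\beta_k,B\beta_k]$. After any $W$ consecutive deployments of $\theta_0$, the state is therefore within $B\bar\nu^W\le B/n\le\delta$ of $w$ in $\ell_1$ norm. Each experiment in the audit starts from such a state. As $T_x$ and $T_y$ are contractions, the state at which $\hat\mu_{i,j}$ is observed is within $\delta$ of $e_{i,j}$.

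Take the inner product of (5) with $(P_kf)_k$. On $\mathcal E$, each term is within $2\delta$ of the corresponding term of (2) applied to $f$. There are $2m+2\le4D$ terms, so $|\hat M_mf-M_mf|\le8D\delta$. This also holds for $m=0$. The operator norm of the error is thus at most $8D^2\delta\le\eta$. ∎

### A.4 Proof of Proposition 3

For $r=R_{\max}(\theta)$, identity (3) gives $H(\ell_\theta)-rH(1)\preceq0$. Proposition 2 shows that this $r$ is feasible in the definition of $L_\pi(\theta)$. Hence $L_\pi(\theta)\le R_{\max}(\theta)$.

Now let $r=L_\pi(\theta)$. Proposition 2 gives $H(\ell_\theta)-rH(1)\preceq4\eta I$. Let $G=\{l:|R_l(\pi)-R_k(\pi)|<s\}$, and define

$$
q(y)=\prod_{l\notin G}\frac{y-y_l}{y_k-y_l}.
$$

There are at most $K-1$ factors. By Assumption 2, each has coefficient $\ell_1$ norm at most $2/(cs)$. This norm is submultiplicative and $2/(cs)\ge1$, so $\|q\|_2\le(2/(cs))^{K-1}$. Since $q(y_l)=0$ for $l\notin G$, identity (3) yields

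$$
\sum_{l\in G}w_l\,q(y_l)^2\,(R_l(\theta)-r)\le4\eta\Big(\frac2{cs}\Big)^{2K-2}.
$$

The weights are nonnegative, and their sum is at least $w_kq(y_k)^2=w_k\ge\alpha$. Hence some $l\in G$ has $R_l(\theta)-r\le\xi(2/(cs))^{2K-2}$. For $s=s_K$, the right side equals $\xi^{1/(2K-1)}\le s_K$. ∎

### A.5 Proofs of Lemma 1 and Proposition 4

Let $U$ be uniform on $[0,1]^{D+1}$, and let $p=U/\sum_iU_i$. Suppose that $\|u\|_\infty=1$. Conditioning on all coordinates of $U$ except one at which $|u_i|=1$ gives

$$
\Pr\Big(|\langle p,u\rangle|<\frac2A\Big)
\le\Pr\Big(|\langle U,u\rangle|<\frac{2(D+1)}A\Big)
\le\frac{4(D+1)}A\le\frac1{2D}.
$$

Draw $J$ independent copies of $p$. By Hoeffding's inequality, the probability that at least $J/D$ of them satisfy $|\langle p^j,u\rangle|<2/A$ is at most $\exp(-J/(2D^2))$.

The grid $A^{-1}\mathbb Z^{D+1}$ has at most $(2A+1)^{D+1}$ points with $\|u\|_\infty=1$. Take $J=\lfloor2D^2(D+1)\log(2A+1)\rfloor+1$. By a union bound, some draw avoids the bad event at all these points.

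Any $u$ of norm 1 is within $1/A$ of such a grid point in $\ell_\infty$ norm. By scaling, each nonzero $u$ therefore has fewer than $J/D$ indices $j$ with $|\langle p^j,u\rangle|<\|u\|_\infty/A$. A collection of at most $D$ vectors cannot exclude all indices. This proves Lemma 1.

For Proposition 4, apply the lemma to the $K$ vectors $u^l=(R_l(\pi_i)-R_k(\pi_i))_{i=0}^D$. It gives an audited mixture $\pi$ such that $\|u^l\|_\infty\le A|R_l(\pi)-R_k(\pi)|$ for all $l$. Apply Proposition 3 to this $\pi$ with $s=s_K$, and use $L_\pi\le L$. ∎

### A.6 Proof of Theorem 1

We prove (a) and (b) with $R^*$ replaced by any $r\ge0$ such that every trial has $v\le r+s_1$. For the stated procedure, $r=R^*$ qualifies because $L\le R_{\max}$.

Write $s=s_K$. We will use the identity

$$
R_k(\pi_g)-R_l(\pi_g)=(1-g)\big(R_k(\theta_0)-R_l(\theta_0)\big)+g\big(R_k(\theta)-R_l(\theta)\big).\tag{6}
$$

**Number of rounds.** Each surveyed list has at most $\kappa+1\le D+1$ entries, as required. On every sample path there are $O(D^2\log n)$ surveys. Each consists of $O(D^4)$ audits, and each audit takes at most $4DW=O(BD^2\log n)$ rounds. Including the warm-up, the total is at most $CB\alpha^{-8}\log^2n$, which is less than $n$ by (1). Thus Propositions 2–4 apply throughout.

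**A candidate is accepted by the end of phase $K$.** Suppose that phase $K$ is reached. Form a graph on the groups, joining two groups when their risks differ by at most $As$ under every deployment in $S$. Appending to $S$ can only delete edges.

At the start of each trial, the current list $S$ has been surveyed. This happened either at the start of the phase or in the last survey of the preceding trial. Let $\theta$ be the candidate, and choose $k$ with $R_k(\theta)=R_{\max}(\theta)$. Proposition 4 gives a group $l$, equal or adjacent to $k$, with $R_l(\theta)\le v+s$.

If test (4) fails at $g$, then $g(R_k(\theta)-v)>KAs$, because $L(\theta)\le R_k(\theta)$ at all times. Since $\theta_0\in S$, identity (6) gives

$$
R_k(\pi_g)-R_l(\pi_g)>-(1-g)As+KAs-gs\ge(K-1)As.
$$

Once $\pi_g$ is appended, no path of at most $K-1$ edges can join $k$ to $l$. Each failed trial therefore increases the number of connected components. There can be at most $K-1$ failures, so one of the $K$ trials succeeds.

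In particular, $\kappa\le K$ throughout the run, and there are at most $K(K+1)/2$ trials in total.

**A passed test bounds the harm.** Suppose that (4) passes at $g$, in any phase. Again let $k$ be a worst group for $\theta$. Apply Proposition 4 to the list just surveyed, which contains $\theta_0$ and $\pi_g$. Together with (6), it gives a group $l$ such that

$$
g\big(R_k(\theta)-R_l(\theta)\big)\le2As,\qquad R_l(\theta)-L(\theta)\le s.
$$

We also have $g(L(\theta)-v)\le\kappa As_\kappa\le KAs$ and $v-r\le s$. Combining these four bounds,

$$
g\big(R_{\max}(\theta)-r\big)\le(K+2)As+2s\le4KAs=\varepsilon/2.\tag{7}
$$

Taking $g=1$ proves (b).

**Every deployment is safe.** Call $\pi$ *safe* if some $g\in[0,1]$ satisfies

$$
R_k(\pi)\le(1-g)R_k(\theta_0)+gr+\varepsilon\qquad\text{for all }k.
$$

The safe deployments form a convex set containing $\theta_0$. Moreover, $\pi_g$ is safe whenever $g(R_{\max}(\theta)-r)\le\varepsilon$.

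This condition holds for the first $g$ of a trial, since $g\le1/n\le\varepsilon$. Every later $g$ is twice a value at which the test passed, so the condition follows from (7). Thus each $\pi_g$ that is surveyed, appended or accepted is safe. Every deployment is a mixture of these and $\theta_0$, which proves (a).

**Separated initial risks.** The first survey audits $\theta_0$ itself. Apply Proposition 3 to that audit with $\Delta$ in place of $s$. The only possible group $l$ is $k$. From then on,

$$
R_{\max}\le L+\xi\big(2/(c\Delta)\big)^{2K-2}
$$

on all of $\Theta$. The accepted model had $L(\hat\theta)\le R^*+s_1$ when it was chosen, which proves (c).

Finally, the stated upper bound on $\varepsilon$ follows from $A\le16/\alpha^2$ and $\xi=32\delta/\alpha^3$. ∎

### A.7 Proofs of Corollaries 1 and 2

Let $\rho=\nu(\max\{R_k(\theta_0),R^*\}+\varepsilon)\le\bar\nu$. By Theorem 1(a), group $k$ has retention at least $\rho$ in every round. Hence

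$$
\lambda_k^{(t)}\ge n\beta_k\frac{1-\rho^{t+1}}{1-\rho},\qquad
\sum_l\lambda_l^{(t)}\le n\frac{1-\bar\nu^{t+1}}{1-\bar\nu}.
$$

Dividing and using $\rho\le\bar\nu$ gives the first bound of Corollary 1. After acceptance, $\lambda_k^{(t)}$ converges to $n\beta_k/(1-\nu(R_k(\hat\theta)))$, while the total stays at most $Bn$. Theorem 1(b) gives the second bound.

For Corollary 2, the set $\{L\le r\}$ always contains the nonempty set $\{R_{\max}\le r\}$. Every trial has $v\le r$, so the proof of (a) and (b) in Appendix A.6 applies. On $\mathcal E$, we have $|\hat\mu_0\ell_\theta-\bar R(\theta)|\le\delta$ for all $\theta$. Thus every $\theta$ with $R_{\max}(\theta)\le r$ satisfies

$$
\bar R(\hat\theta)\le\hat\mu_0\ell_{\hat\theta}+\delta\le\hat\mu_0\ell_\theta+2\delta\le\bar R(\theta)+3\delta.\qquad∎
$$
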